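# Minimax Generalization of Attack-Free and Byzantine-Resilient Decentralized Learning with Nonconvex Losses and Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fraction $\beta$ of the agents is Byzantine and the data heterogeneity is $\delta^2$, robust aggregation reduces the squared gradient norm of a nonconvex training loss to $O(\beta\delta^2)$. We show that, in general, no algorithm can carry this guarantee over to unseen data. Consider $L$-smooth losses in arbitrary dimension, with initial gap $\Delta$, gradient noise $\sigma^2$ and $Z$ samples per agent. Against omniscient Byzantine agents, the minimax squared norm of the population gradient is, up to logarithmic factors,
$$\frac{\beta L\Delta}{Z}+\Big(\frac{\beta L\Delta\sigma}{Z}\Big)^{2/3}+\min\big\{\delta^2,(\beta L\Delta\delta)^{2/3}\big\}.$$
This rate is attained by consulting about $1/\beta$ random agents and ignoring all others. No robust aggregation rule does better, even with a trusted server and unlimited communication and computation. We also determine the attack-free minimax rate. It shows that heterogeneity has a statistical cost even without attacks, and can reduce the speedup of $N$ agents to $\sqrt N$.

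**Index Terms.** Decentralized learning, Byzantine attacks, generalization error, data heterogeneity, minimax lower bounds.

## I. Introduction

In decentralized learning, agents train a model on their combined data by exchanging messages over a network [1], [2]. Some agents may be Byzantine and send arbitrary messages [3]. The standard defense replaces averaging with a robust aggregation rule [4]–[6].

The optimization error of this defense is well understood. With a server and smooth nonconvex losses, the squared gradient norm can be reduced to $O(\beta\delta^2)$, and this is optimal [7], [8]; see [9] for recent refinements. These guarantees concern either the training loss or a stream of samples that the attackers cannot see in advance. They do not cover the population loss when the datasets are fixed and the Byzantine agents are omniscient.

**Generalization Error.** Ye, Sun and Ling [10] bound the generalization error of attack-free and Byzantine-resilient decentralized SGD for strongly convex losses. Their Byzantine bound contains a term that grows with the heterogeneity and does not decrease with the sample size. They use it to discuss when cooperation is worthwhile, and leave general nonconvex losses open. Related analyses of particular algorithms appear in [11], [12]. For a single agent, Lei [13] studies nonconvex generalization through the population gradient, which is the measure we adopt.

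An upper bound for one algorithm does not show which effects are unavoidable. The nonconvex lower bounds in [14]–[16] do not show this either, because they limit gradient queries and do not apply to a learner that can inspect its samples freely. Foster et al. [17] determine the sample complexity of such a learner for convex losses without attacks. We therefore ask:

> ***How well can any algorithm generalize on nonconvex losses, when the data are heterogeneous and some agents are Byzantine?***

### A. Contributions

- **Minimax Rate under Byzantine Attacks:** We determine the optimal population error up to logarithmic factors (Theorem 2). Its heterogeneity term is of order $\beta^{2/3}$, polynomially larger than the optimization error, which is of order $\beta$. The attack only fabricates datasets, and these are statistically indistinguishable from genuine ones.

- **Statistical Cost of Heterogeneity without Attacks:** We determine the attack-free rate (Theorem 1). It contains a heterogeneity term that is absent for strongly convex losses and that communication cannot remove.

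- **Cooperation Gain:** With $B$ Byzantine agents, $N$ non-Byzantine agents are worth as much as $N/B$ randomly chosen ones. When $B/N$ is a constant, cooperation improves the worst-case error by at most logarithmic factors.

### B. Paper Organization

Section II states the problem, and Section III gives the algorithms. Section IV lists the assumptions and the key lemma. Sections V and VI treat the attack-free and Byzantine-resilient setups, and Section VII concludes. All proofs are in the appendices.

## II. Problem Statement

### A. Problem Setups

There is a set $\mathcal N$ of $N$ non-Byzantine agents and a set $\mathcal B$ of $B$ Byzantine agents. Put $\beta=B/N$. Each agent $n\in\mathcal N$ holds $Z$ samples from a distribution $\mathcal D_n$, and all these samples are independent. For a loss $f$ and a model $x\in\mathbb R^d$, define
$$F_n(x)=\mathbb E_{\xi\sim\mathcal D_n}f(x;\xi),\qquad F(x)=\frac1N\sum_{n\in\mathcal N}F_n(x).$$
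Let $F_{\mathcal S}$ be the average loss over the $NZ$ non-Byzantine samples.

The set $\mathcal B$ is fixed in advance and unknown to the algorithm. The Byzantine agents are omniscient: they know the distributions and the non-Byzantine datasets.

An *algorithm* is any randomized protocol that ends with a model $\hat x$ held by a designated non-Byzantine agent, called agent 1. It knows $f$, the network and all problem constants.

Our lower bounds hold on every network, even if all $N+B$ datasets are given to a trusted server. Our upper bounds assume that the network is $(2B+1)$-vertex-connected. Two non-Byzantine agents can then communicate reliably by a majority vote over disjoint paths [18].

### B. Goal of Analysis

For nonconvex losses, the usual error decomposition [13] is
$$\|\nabla F(\hat x)\|\le\underbrace{\|\nabla F(\hat x)-\nabla F_{\mathcal S}(\hat x)\|}_{\text{generalization error}}+\underbrace{\|\nabla F_{\mathcal S}(\hat x)\|}_{\text{optimization error}}.\tag{1}$$
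A lower bound on the left-hand side shows that the two errors cannot both be small.

Define the *minimax error* $\mathcal R$ as the infimum of all $\varepsilon$ with the following property. For every dimension and every loss, some algorithm achieves $\|\nabla F(\hat x)\|^2\le\varepsilon$ with probability at least $0.999$, under every attack, whenever the assumptions of Section IV hold.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## III. Attack-Free and Byzantine-Resilient Algorithms

Agent 1 runs normalized gradient descent with a multilevel variance-reduced estimator. Such estimators are known [14], [19], [20]. Here we only need to choose which agents supply the samples.

**Algorithm 1** (accuracy parameter $\epsilon$).

1. Let $2^J$ be the least power of two that is at least $L\Delta/\epsilon^2$. Set $x^0=0$, and let $g^0$ be a level-$J$ estimate of $\nabla F(0)$.
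2. For $k=1,\dots,2^J-1$:
   - Set $x^k=x^{k-1}-(\epsilon/L)\,g^{k-1}/\|g^{k-1}\|$, with $0/0=0$.
   - Let $2^j$ be the largest power of two dividing $k$. Set $g^k$ to $g^{k-2^j}$ plus a level-$j$ estimate of $\nabla F(x^k)-\nabla F(x^{k-2^j})$.
3. Return a uniformly random iterate. Return $0$ if an agent runs out of samples.

Each estimate averages gradients, or gradient differences, over unused samples. Put $v_j(s)=\min\{4s^2/\epsilon^2,4^j\}$ and $r_N=\ln N+7$. The samples for level $j$ are chosen as follows.

- **Rule A ($B=0$).** If $v_j(\delta)\le N$, make $\lceil v_j(\sigma)+v_j(\delta)\rceil$ independent uniform draws of an agent and take one sample per draw. Otherwise, take $\lceil v_j(\sigma)/N\rceil$ samples from every agent.
- **Rule B ($B\ge1$, $\delta^2<\beta L\Delta$).** At the start, form a committee of agent 1 and $\lfloor10^{-4}/\beta\rfloor$ other random agents. Apply Rule A to the committee.
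- **Rule C ($B\ge1$, $\delta^2\ge\beta L\Delta$).** Let $Z'=\lfloor Z/r_N\rfloor$. Make $\lceil v_j(\delta)+v_j(\sigma)/Z'\rceil$ independent uniform draws of an agent and take $Z'$ samples per draw.

Rules B and C use no robust aggregation. They consult so few agents that, with high probability, none is Byzantine. Subsampling as a defense against data-dependent corruption is studied in [21].

## IV. Preliminaries

### A. Assumptions

**Assumption 1 (Smoothness).** For every $\xi$, the gradient $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 2 (Bounded Initial Gap).** $F(0)-\inf F\le\Delta$.

**Assumption 3 (Bounded Noise).** For all $x$ and $n\in\mathcal N$, $\mathbb E_{\xi\sim\mathcal D_n}\|\nabla f(x;\xi)-\nabla F_n(x)\|^2\le\sigma^2$.

**Assumption 4 (Bounded Heterogeneity).** For all $x$ and $n\in\mathcal N$, $\|\nabla F_n(x)-\nabla F(x)\|\le\delta$.

Assumption 4 implies the version averaged over agents, so our lower bounds hold under that version too. We work in the range $0<\sigma^2\le L\Delta$ and $0\le\delta^2\le L\Delta$, and write $\ell=\ln(2NZL\Delta/\sigma^2)$.

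### B. Hard Instances

All lower bounds follow from one lemma by rescaling.

**Lemma 1.** *Let $K\ge1$ be an integer. Let $G$ and $\Lambda$ be powers of two with $\Lambda\ge\max\{\Lambda_0,G,K,(N+B)Z\}$, where $\Lambda_0$ is an absolute constant. Suppose that one of the cases below applies and that $GK\ge60n_*$.*

| Case | Conditions | $n_*$ | $\sigma^2$ | $\delta^2$ |
|---|---|---|---|---|
| (a) | $B=0$, $G\le\max\{1,N/1000\}$ | $NZ$ | $C/\Lambda$ | $CG$ |
| (b) | $0\le B\le N/1000$ | $NZ/\max\{B,1\}$ | $C(G-1+1/\Lambda)$ | $0$ |
| (c) | $1\le B\le N/1000$, $G\le N/1000$ | $N/B$ | $C/\Lambda$ | $CG$ |

*Then there is a $C\sqrt G$-smooth loss with the following property. For every algorithm, there are distributions satisfying Assumptions 2–4 with $\Delta=CK$ and the listed $\sigma^2,\delta^2$, and there is an attack, such that*
$$\Pr\big[\|\nabla F(\hat x)\|\ge c/\ln^2\Lambda\big]>10^{-3}.$$
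*The probability exceeds $0.4$ if $B=0$ or $B\ge500$.*

The loss is built on a tree of depth $K$. Each node carries a secret vector with $G$ parts. A sample carries a slightly noisy copy of one part at every node, taken from what we call a *source*. To move from a node to a child, a model must contain a vector correlated with the secret and must state that correlation precisely. The proof establishes three facts.

1. Every approximate stationary point of $F$ encodes paths that cannot be continued.
2. Each step is measurably correlated with the noise of about $G$ sources. Those sources reveal nothing further down the path, so a full path needs about $GK$ different sources.
3. The population loss recognizes the noise of the Byzantine sources. The attackers erase this mark exactly where the training samples look for it. Hence the learner cannot know the population gradient at a model that used a Byzantine source.

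**Remark 1.** The second fact adapts the fingerprinting argument of differential privacy [22]. Repeatedly tracing and discarding samples comes from adaptive data analysis [23], and [24] applies tracing to convex learning. Coordinates that no training sample inspects appear in [25]. The chain structure, the map $z\mapsto z/\sqrt{1+\|z\|^2}$, and the idea of confining variability to one link of a chain come from [15], [26]. The $\sqrt G$ scaling of orthogonal components comes from [14]. The main work here is the first fact and its combination with an undetectable attack.

## V. Generalization Analysis for Attack-Free Learning

**Theorem 1 (Attack-free Minimax Error).** *Let $B=0$ and*
$$\mathcal E_0=\frac{L\Delta}{NZ}+\Big(\frac{L\Delta\sigma}{NZ}\Big)^{2/3}+\min\Big\{\Big(\frac{L\Delta\delta}{NZ}\Big)^{2/3},\frac{L\Delta}{\sqrt N\,Z}\Big\}.$$
*Then $\mathcal R\ge c\,\mathcal E_0/\ell^4$. If $Z\ge\ln N+7$, then also $\mathcal R\le C\ell^2\mathcal E_0$.*

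The first two terms are the rate of [14] with $NZ$ identically distributed samples. The third is the cost of heterogeneity. It dominates when $\delta\ge\sigma$ and $Z\le\sqrt N L\Delta/\sigma^2$, up to the first term. This is the regime of many agents with small datasets. Heterogeneity then acts like noise until the error reaches $L\Delta/(\sqrt N Z)$, where $N$ agents give only a $\sqrt N$-fold speedup.

**Remark 2.** No such term exists for $\mu$-strongly convex losses. Let $x^*$ and $x^*_{\mathcal S}$ minimize $F$ and $F_{\mathcal S}$. Then $\mu\|x^*_{\mathcal S}-x^*\|\le\|\nabla F_{\mathcal S}(x^*)\|$, so $\mathbb E\|\nabla F(x^*_{\mathcal S})\|^2\le L^2\sigma^2/(\mu^2NZ)$ for every $\delta$.

**Remark 3.** The lower bound on the heterogeneity term depends on $\sigma$ only through $\ell$. Some dependence is necessary, since for $\sigma=0$ one sample per agent determines $\nabla F$.

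## VI. Generalization Analysis for Byzantine-Resilient Learning

### A. Minimax Error

**Theorem 2 (Byzantine Minimax Error).** *Let $1\le B\le N/1000$ and*
$$\mathcal E_\beta=\frac{\beta L\Delta}{Z}+\Big(\frac{\beta L\Delta\sigma}{Z}\Big)^{2/3}+\min\big\{\delta^2,(\beta L\Delta\delta)^{2/3}\big\}.$$
*Then $\mathcal R\ge c\,\mathcal E_\beta/\ell^4$, even if the Byzantine agents only fabricate their datasets and then follow the protocol. If $Z\ge\ln N+7$, then also $\mathcal R\le C\ell^2\mathcal E_\beta$, and Algorithm 1 attains this bound.*

The last term of $\mathcal E_\beta$ does not contain $Z$. Thus a single Byzantine agent removes the polynomial decay in the sample size that the heterogeneity term has in Theorem 1.

By (1), any algorithm whose squared optimization error is well below $\mathcal E_\beta/\ell^4$ has squared generalization error $\Omega(\mathcal E_\beta/\ell^4)$ with constant probability on some instance. This applies to the local models of Byzantine-resilient decentralized SGD with any aggregation rule, step sizes and stopping time.

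### B. Comparisons with Existing Analysis

| | Losses | Quantity | Term that persists for large $Z$ |
|---|---|---|---|
| [7], [8] | Nonconvex | Squared gradient, on training data or with fresh samples | $\Theta(\beta\delta^2)$ |
| [10] | Strongly convex | Loss gap of decentralized SGD | $O(\sigma^2+\delta^2)$ times a factor set by the aggregation rule |
| Theorem 2 | Nonconvex | Squared population gradient, best algorithm | $\min\{\delta^2,(\beta L\Delta\delta)^{2/3}\}$, up to powers of $\ell$ |

For fixed $L\Delta$ and $\delta>0$, the last entry exceeds the first by a factor of order $\beta^{-1/3}$, up to logarithms. The assumption that attackers cannot see future samples therefore changes the optimal rate.

### C. Cooperation Gain in the Presence of Byzantine Agents

An agent that runs Algorithm 1 on its own data obtains, up to logarithmic factors, the error $L\Delta/Z+(L\Delta\sigma/Z)^{2/3}+\delta^2$. This is $\mathcal E_\beta$ at $\beta=1$. Comparing the two rates gives three conclusions.

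- **Cooperation multiplies the effective sample size by $N/B$.** This holds for identical distributions too, where the attack-free factor is $N$.
- **Cooperation reduces the heterogeneity term only if $\beta\ll\delta^2/(L\Delta)$.** When $\delta^2\le L\Delta/N$, one Byzantine agent cancels this gain.
- **With a constant Byzantine fraction, learning alone is minimax optimal** up to logarithmic factors.

## VII. Conclusions

We determined, up to logarithmic factors, how well decentralized algorithms can generalize on smooth nonconvex losses with heterogeneous data. Against omniscient attackers, robust aggregation has no worst-case advantage over a small random committee.

The results have three limitations. The hard instances have dimension exponential in a power of $\Lambda$. The attack uses knowledge of both the datasets and the distributions. The lower bound decays as $\ell^{-4}$, so we have not shown that the $\beta^{2/3}$ term survives as $Z\to\infty$ with everything else fixed. Whether these limitations can be removed is open.

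## Appendix A. Proof of Theorems 1 and 2

### A. Upper Bounds

Let $\mathcal E$ be $\mathcal E_0$ or $\mathcal E_\beta$, and set $\epsilon^2=C_1r_N\mathcal E$ for a large constant $C_1$. If $\epsilon^2>L\Delta$, return $0$, which satisfies $\|\nabla F(0)\|^2\le2L\Delta$. Otherwise $2^J\le2L\Delta/\epsilon^2$ and $J+1\le C\ell$.

*Accuracy.* Imagine that every dataset is infinite, and condition on no Byzantine agent being selected. The draws in Rule C are then uniform on $\mathcal N$.

The two points of a level-$j$ difference are at distance at most $2^j\epsilon/L$. A single-sample difference therefore has variance at most $v_j(\sigma)\epsilon^2$ within an agent. Its mean has variance at most $v_j(\delta)\epsilon^2$ across agents. The same bounds hold for $g^0$, because $\sigma^2,\delta^2\le L\Delta\le4^J\epsilon^2$.

Each estimate thus has conditional variance at most $\epsilon^2$. Under Rules A and C it is conditionally unbiased. Under Rule B it is unbiased for the committee's average loss, whose gradient is within $\delta\le\epsilon$ of $\nabla F$. Since $g^k$ is a sum of at most $J+1$ estimates,
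$$\mathbb E\|g^k-\nabla F(x^k)\|\le2\epsilon\sqrt{J+1}.$$
Smoothness gives
$$F(x^{k+1})\le F(x^k)-\frac\epsilon L\Big(\|\nabla F(x^k)\|-2\|g^k-\nabla F(x^k)\|-\frac\epsilon2\Big).$$
Summing over $k<2^J$ yields $\mathbb E\|\nabla F(\hat x)\|\le6\epsilon\sqrt{J+1}$. By Markov's inequality, $\|\nabla F(\hat x)\|^2\le C\ell^2\mathcal E$ except with probability $10^{-4}$.

*Cost.* There are at most $2^{J-j}$ estimates of level $j$, and $\sum_j2^{-j}\min\{a^2,4^j\}\le4a$ for $a\ge0$. So the number of samples used by Rule A is at most
$$C\frac{L\Delta}{\epsilon^2}\Big(1+\frac\sigma\epsilon+\min\Big\{\sqrt N,\frac\delta\epsilon\Big\}\Big)\le\frac{NZ}{100}.$$
The load of an agent is a fixed number, at most $Z/100$, plus a binomial variable with mean at most $Z/100$. A binomial variable with mean $\mu$ reaches $r$ with probability at most $(e\mu/r)^r$. Hence some agent runs out with probability at most $N4^{-Z}<10^{-4}$.

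The same calculation applies to Rule B, since the committee has at least $10^{-4}/\beta$ members and $\delta\le\epsilon$. The number of draws in Rule C is at most
$$C\frac{L\Delta}{\epsilon^2}\Big(1+\frac\delta\epsilon+\frac{\sigma}{\epsilon Z'}\Big)\le\frac{10^{-4}}\beta.$$
Some agent is drawn more than $r_N$ times with probability at most $N4^{-r_N}<10^{-4}$. Under both rules, a Byzantine agent is selected with probability at most $10^{-4}$. The failure probabilities sum to less than $10^{-3}$. ∎

### B. Lower Bounds

Apply Lemma 1 with $G\le n_*$ and $K=\lceil60n_*/G\rceil$. Take the least permitted $\Lambda\ge L\Delta/\sigma^2$, so that $\ln\Lambda\le C\ell$.

Replace $f(x;\xi)$ by $\varrho r f(x/r;\xi)$, with $r=C\sqrt G\varrho/L$. This loss is $L$-smooth, its gradients are multiplied by $\varrho$, and its initial gap is at most $CK\sqrt G\varrho^2/L$.

Put $a=L\Delta/n_*$. Let $s=\sigma$ in case (b), and $s=\delta$ otherwise. All assumptions hold for
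$$\varrho^2=c\min\{a\sqrt G,\ s^2/G\},$$
and then $\mathcal R\ge c\varrho^2/\ell^4$. In case (b) with $G=1$, we may take $\varrho^2=ca$.

The two expressions balance at $G^*=(s^2/a)^{2/3}\le n_*$. Choose the largest permitted power of two not exceeding $\max\{1,G^*\}$. This gives
$$\varrho^2\ge c\min\{s^2,(as)^{2/3}\}\ \text{ in cases (b), (c)},\qquad \varrho^2\ge c\min\{s^2,(as)^{2/3},a\sqrt N\}\ \text{ in case (a)}.$$
In case (c), the restriction $G\le N/1000$ costs only a constant because $G^*\le N$.

If $s^2<(as)^{2/3}$, then $(as)^{2/3}\le a$. So in cases (a) and (b), the bound $\varrho^2=ca$ lets us drop the entry $s^2$. Cases (a) and (b) now give Theorem 1, and cases (b) and (c) give Theorem 2. ∎

## Appendix B. Construction of the Loss

We take $\Lambda_0$ large whenever needed. Set
$$R=\Lambda^2,\quad T=\Lambda^3,\quad\omega=\Lambda^{-5},\quad q=\Lambda^{15},\quad m=\Lambda^{22},$$
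$$H=\log_2(2mG/\omega),\qquad\gamma=10^{-2},\qquad\eta=10^{-6}/(H+1).$$

Write $\mathrm{cl}(r)=\min\{1,\max\{0,r\}\}$, and let $\odot$ be the entrywise product. The norm of the restriction of $p$ to a set $A$ is $\|p\|_A$. Empty maxima are zero. In any Euclidean space, let
$$\pi(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad\text{so that}\qquad D\pi(z)=\frac{I-\pi(z)\pi(z)^\top}{\sqrt{1+\|z\|^2}}.$$
We have $\|D\pi(z)\|\le1$ and $\|D\pi(z)-I\|\le\frac32\|z\|^2$.

### A. Answers and Nodes

Let $\mathcal J=[T]\times[G]\times[m]$. Its three indices are the *trial*, the *group* and the *position*. On $\mathbb R^{\mathcal J}$, the inner product and the norms $|\cdot|_1,|\cdot|_2$ are taken under the uniform probability measure. A *cell* consists of the $m$ coordinates with a given trial and group.

A *claim* on a cell is a pair $(c,I)$, where $c\in\{-1,0,1\}^m$ and $I$ is a closed dyadic subinterval of $[-1,1]$. Its *correlation* with $y\in[-1,1]^{\mathcal J}$ is $\theta(y)=\frac1m\sum_jc_jy_j$, summed over the cell.

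For a family $\alpha$ of claims, let $\mathrm{cor}(\alpha,y)$ be the average of their correlations. Let $\mathrm{err}(\alpha,y)$ be the maximum of $\mathrm{dist}(\theta(y),I)/\omega$.

An *answer* consists of a trial and one claim on each of its $G$ cells, with intervals of length $\omega$. Its *defect* is
$$\max\big\{0,\ \mathrm{err}(\alpha,y)-H-1,\ (0.2-\mathrm{cor}(\alpha,y))/\omega\big\}.$$

A *node* $v$ is a sequence of $|v|\le K$ answers. The set $\mathcal V$ of nodes satisfies $|\mathcal V|\le e^{3\Lambda^2m}$. A *field* $y$ assigns a vector $y_v\in[-1,1]^{\mathcal J}$ to each node. The claims in the $l$-th answer of $v$ are always evaluated at the vector assigned to the prefix of length $l-1$.

An instance has a *secret field* $u$ and at most $\Lambda$ *marked fields*. Let $D_v$ be the largest defect, with respect to $u$, among the answers of $v$. Call $v$ *admissible* if $D_v\le2K+1$. Every answer of an admissible node satisfies
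$$\mathrm{err}\le3\Lambda,\qquad\mathrm{cor}\ge0.19.\tag{2}$$

Let $\mathrm{dev}_v(y)$ be the maximum of $|\theta(y)-\theta(u)|/\omega$ over the claims of $v$. We say that $v$ *traces* $y$ if $\mathrm{dev}_v(y)\ge4$.

### B. A Forest That Assembles Answers

We define *units* in layers $0,\dots,H$. Each unit covers a subset of $\mathcal J$ and has a finite set of *labels*. Put $h_1=\log_2m$.

- In layer $h\le h_1$, the units are the dyadic blocks of size $2^h$ in the cells. The labels of $U$ are the vectors $c\in\{-1,0,1\}^U$. For $h>0$, its *inputs* are its two halves. In layer $h_1$, we read $c$ as the claim $(c,[-1,1])$.
- Each of the next $\log_2(2/\omega)$ layers has one unit per cell. Its input is the preceding unit of that cell. Its labels are claims with intervals half as long as in the preceding layer.
- The last $\log_2G$ layers merge units of the same trial in pairs. A label is a family of claims, one per covered cell, with intervals of length $\omega$.

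The top layer has $T$ units, whose labels are the answers. Let $\mu_U$ be the fraction of $\mathcal J$ covered by $U$. These weights sum to one in each layer.

A label $\alpha$ has a *parent* $\alpha_{U'}$ in each input $U'$, obtained by restriction or by doubling the interval. Each unit has a fixed *default* label $\bot$, in which all vectors $c$ are zero and all intervals contain zero.

### C. Samples

The following *ideal tables* have entries in $[0,1]$:
$$a^*_{k,v}=\mathbf 1\{|v|\ge k\}\,\mathrm{cl}(2|v|-k+1-D_v),\qquad0\le k\le K,$$
$$\tau^*_v=\mathrm{cl}\Big(\max_{y\text{ marked}}\mathrm{dev}_v(y)-2\Big),$$
$$\phi^*_{v,U}(\alpha)=\gamma\,\mathrm{cl}\big(\mathrm{cor}(\alpha,u_v)\big)\,\mathrm{cl}\big(h+1-\mathrm{err}(\alpha,u_v)\big),\qquad U\text{ in layer }h>h_1.$$

A *source* is a random field with independent entries. Each entry is the average of $R$ independent signs whose mean is the corresponding entry of $u$.

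A sample is built from a source $y$, a group $g$, and a list of $q$ independent uniform positions in $[m]$. Define
$$\lambda_v(y)=\mathrm{cl}\big(4\Lambda+1-\max\mathrm{dist}(\theta(y),I)/\omega\big),$$
where the maximum is over the claims of $v$ in group $g$. This quantity equals one at the root and is nonincreasing along paths.

The sample is $\xi=(Y,a,\tau,\phi)$, with the following components.

- The vector $Y_v$ equals $G\lambda_v(y)y_v$ on group $g$ and zero elsewhere. Thus $|Y_v|_2\le\sqrt G$.
- The tables $a,\tau,\phi$ use the formulas for the ideal tables, with every correlation replaced by its average over the $q$ listed positions.

Each table entry depends on at most $2\Lambda^3$ correlations and is $(2/\omega)$-Lipschitz in them for the maximum norm. By Hoeffding's inequality, an estimated correlation errs by more than $\Lambda^{-7}$ with probability at most $2e^{-\Lambda/2}$. Hence
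$$\mathbb E(\text{entry}-\text{ideal entry})^2\le9\Lambda^{-4}.\tag{3}$$
The same argument gives $\mathbb E(\lambda_v(y)-\lambda_v(u))^2\le9\Lambda^{-4}$ for a fresh source.

### D. The Loss

Each node $v$ with $|v|<K$ has a variable $w=(\zeta,(w_U)_U)$. Here $\zeta\in\mathbb R^{\mathcal J}$, and $w_U$ is indexed by the labels of $U$. We use the Euclidean norm
$$\|w\|^2=|\zeta|_2^2+\eta\sum_U\mu_U\|w_U\|^2.$$
All gradients refer to this norm. Rescaling the coordinates turns it into the standard one.

Put $p_U=\pi(w_U)$ and $\hat\zeta_j=\pi(\zeta_j)$. Let $e_\bot$ be the indicator of the default label, and define
$$S_U(\alpha)=\prod_{U'\text{ input of }U}(p_{U'}+e_\bot)(\alpha_{U'}).$$
The empty product is one, and $\|S_U\|\le4$.

The *fitness* of a label is $\phi_U(c)=|U|^{-1}\sum_{j\in U}c_j\hat\zeta_j$ in layers up to $h_1$. In higher layers it is the table entry $\phi_U=\phi_{v,U}$. Set
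$$\Psi_v(w)=\gamma\langle Y_v,\pi(\zeta)\rangle+\eta\sum_U\mu_U\Big[\tfrac12\langle p_U,(5+\phi_U)\odot p_U\rangle+\eta\langle p_U,S_U\rangle\Big].$$
Let $\Gamma_v(s,w)=s^2\Psi_v(w/|s|)$, with $\Gamma_v(0,w)=0$.

The model is $x=(t,z_0,\dots,z_K,\rho,(w_v)_{|v|<K})$, with $t\in\mathbb R$ and $z_k,\rho\in\mathbb R^{\mathcal V}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\chi(t)=\int_{-\infty}^t(1-|r|)_+\,dr$. Define
$$p_k=\pi(z_k),\qquad\bar p=\sum_k\psi(t-k)p_k,\qquad M_k=\langle p_k,a_k\odot p_k\rangle.$$
Note that $\|\bar p\|\le4$.

Define $o\in\mathbb R^{\mathcal V}$ by $o_\varnothing=0$ and $o_{v\alpha}=\sqrt{\eta/T}\,w_{v,U}(\alpha)$, where $U$ is the top unit containing the answer $\alpha$. The linear map $w\mapsto o$ has norm at most one.

For a small absolute constant $\eta_1$, put
$$\gamma_0=\eta^{3/2}/1600,\qquad\eta_2=\eta_1\gamma_0/50,\qquad\epsilon_0=\eta_1\eta_2\sqrt\eta/250\ge c/\ln^2\Lambda.$$
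Now define
$$\begin{aligned}f_0(x;\xi)={}&\tfrac12\big(\|z\|^2+\|\rho\|^2+\|w\|^2+\mathrm{dist}^2(t,[0,K])\big)\\&-\tfrac12\sum_k\big[5\|p_k\|^2+M_k+\chi(t-k)(M_k-0.15)\big]-\sum_{|v|<K}\Gamma_v(\eta_1\bar p_v,w_v)\\&-\eta_1\langle\bar p,\ \bar p+e_\varnothing+\tau\odot\pi(\rho)\rangle-\eta_2\langle\bar p,\pi(o)\rangle.\end{aligned}$$

Let $x_+$ be obtained from $x$ by zeroing the negative entries of all $z_k$, $\rho$ and $w_{v,U}$. The loss is
$$f(x;\xi)=f_0(x;\xi)+L_0\|x-x_+\|^2,$$
where $L_0$ is the smoothness constant of Lemma 2 for $\kappa=2$. The loss is affine in $\xi$. Hence $F=f(\cdot;\bar\xi)$, where $\bar\xi=(\bar Y,\bar a,\bar\tau,\bar\phi)$ is the population mean.

**Lemma 2 (Regularity).** *Suppose that all table entries lie in $[0,1]$ and that $|Y_v|_2\le\kappa$ for all $v$, where $\kappa\ge1$.*

1. *We have $\|\nabla\Gamma_v(s,w)\|\le C\kappa|s|$. The function $f_0$ is $C\kappa$-smooth, and $f_0(0)-\inf f_0\le C(K+\kappa)$.*
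2. *For random $\xi$ and fixed $x,\xi'$,*
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(x;\xi')\|^2\le C\max_v\mathbb E|Y_v-Y'_v|_2^2+CK\max_{\text{table entries}}\mathbb E(\text{entry}-\text{entry}')^2.$$

*The constants do not depend on $\eta_1\le1$.*

*Proof.* In layers up to $h_1$, split the fitness into one term per coordinate, of weight $\eta/|\mathcal J|$. Then $\Gamma_v$ is a weighted sum of terms $s^2P$. Each $P$ is a polynomial in at most three vectors $\pi(w'/|s|)=w'/\|(s,w')\|$, where $w'$ is $\zeta$, an entry $\zeta_j$, or a block $w_U$. On unit balls, $P$ and its first two derivatives are bounded by $C\kappa$.

For $s\ne0$, the first two derivatives of $(s,w')\mapsto w'/\|(s,w')\|$ are bounded by $C/|s|$ and $C/s^2$. Each term therefore has gradient at most $C\kappa|s|$ and Hessian at most $C\kappa$. Its gradient extends by zero to $s=0$ and remains Lipschitz.

Since $\eta(H+1)\le1$, the weights of all terms sum to at most $C$. The weights of the terms containing a given $w'$ sum to at most $C$ times its weight in the norm. Summing, with Cauchy–Schwarz for the gradient, gives the same bounds for $\Gamma_v$.

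The map $(t,z)\mapsto\bar p$ has bounded values and bounded first and second derivatives, because at most four summands are nonzero. The level terms are separable in the $z_k$, and at most two of them vary with $t$ at any point. The chain rule now gives the smoothness bound. The terms after the first line of $f_0$ are bounded in absolute value by $C(K+\kappa)$, which gives the gap bound.

For part 2, mark the differences between $\xi$ and $\xi'$ by a tilde. The same derivative bounds show that the squared gradient difference is at most $C$ times
$$\sum_v\bar p_v^2\Big(|\tilde Y_v|_2^2+\eta\sum_U\mu_U\|\tilde\phi_{v,U}\odot p_{v,U}\|^2\Big)+\sum_k\|\tilde a_k\odot p_k\|^2+\|\tilde\tau\odot\bar p\|^2+\|\tilde\tau\odot\pi(\rho)\|^2.$$
Here $p_{v,U}$ is the vector $p_U$ inside $\Gamma_v$. All vectors multiplying the differences are deterministic and have bounded norm. Taking expectations proves the claim. ∎

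## Appendix C. Stationary Points of the Loss

The first lemma shows that a small nonnegative push toward fit labels forces a stationary unit to put substantial mass on fit labels.

**Lemma 3 (One Unit).** *Let $z,b\ge0$, $\|b\|\le1$ and $\|\phi\|_\infty\le2$. Put $p=\pi(z)$ and*
$$d=z-D\pi(z)[(5+\phi)\odot p+b].$$
*If $\vartheta\ge0$ and $\|b\|_{\{\phi\ge\vartheta\}}>4\|d\|$, then $\|p\|_{\{\phi\ge\vartheta-8\|b\|\}}\ge1/2$.*

*Proof.* Put $r=\sqrt{1+\|z\|^2}$ and $h=(5+\phi)\odot p+b$. Since $\|z\|\le1/4+8/r$, we have $r\le4$. The formula for $D\pi$ gives
$$rd=(\nu-\phi)\odot p-b,\qquad\nu=r^2+\langle p,h\rangle-5.$$
If $\nu\le\vartheta$, then $rd\le-b$ on $\{\phi\ge\vartheta\}$, contrary to the hypothesis. Thus $\nu>\vartheta\ge0$.

If $\|p\|^2\le1/3$, then $\nu\le3/2+7/3+1/\sqrt3-5<0$. Hence $\|p\|^2>1/3$. Finally, $\|(\nu-\phi)\odot p\|\le2\|b\|$, so the squared norm of $p$ on $\{\phi<\vartheta-8\|b\|\}$ is at most $1/16$. The remainder exceeds $1/4$. ∎

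In the rest of this appendix, all functions are evaluated at $\bar\xi$. We assume that
$$|u_v|_1\ge0.49\quad\text{and}\quad\|\bar Y_v\|_\infty\le2\qquad\text{for all }v.\tag{4}$$
By (3), the mean tables are within $3\Lambda^{-2}\le\eta$ of the ideal ones.

**Lemma 4 (One Node).** *Suppose that $|\bar Y_v-u_v|_1\le0.02$, that all $w_U\ge0$, and that $\|w-\nabla\Psi_v(w)\|\le\gamma_0$. Then for at least $T/10$ top units, $p_U$ has norm at least $1/2$ on the answers with defect zero at $u_v$.*

*Proof.* Write $(d_\zeta,(d_U))=w-\nabla\Psi_v(w)$.

*The variable $\zeta$.* The fitness terms contribute at most $\eta(H+1)/2$ to each entry of $\nabla_\zeta\Psi_v$. Therefore $|\zeta-\gamma D\pi(\zeta)\bar Y_v|_2\le\gamma^2$. It follows that $|\zeta|_2\le2.01\gamma$, and then that $|\zeta-\gamma\bar Y_v|_2\le1.2\gamma^2$. Since $|\hat\zeta_j-\zeta_j|\le\zeta_j^2$,
$$|\hat\zeta-\gamma u_v|_1\le0.08\gamma.\tag{5}$$

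*Quality of a unit.* Let $\phi^*_U$ be the ideal table above layer $h_1$, and the actual fitness otherwise. Let $Q_U$ be the largest $Q>0$ with $\|p_U\|_{\{\phi^*_U\ge Q\}}\ge1/2$, or zero if there is none. Define $A_U=\{\phi_U^*\ge Q_U\}$ if $Q_U>0$, and $A_U=\{\bot\}$ otherwise.

Then $\|p_U+e_\bot\|_{A_U}\ge1/2$. In a layer $h>h_1$, every label in $A_U$ has $\mathrm{err}\le h+1$ and $\gamma\,\mathrm{cor}\ge Q_U$.

For a unit $U=\{j\}$ in layer zero, put $q_U=|\hat\zeta_j|$. For other units, let $q_U$ be the average of $Q_{U'}$ over the inputs. In layer $h_1+1$ only, subtract from it the average of $|\hat\zeta_j-\gamma u_{v,j}|$ over the cell.

Every choice of parents from the sets $A_{U'}$ has a child with $\phi_U^*\ge q_U$:

- In layer zero, take the sign of $\hat\zeta_j$.
- At a merge, concatenate the parents. Correlations are averaged, and the new error is the larger of the two errors.
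- At a bisection, keep the half closest to the true correlation. The error is unchanged.

Above layer $h_1$, the last factor of $\phi^*$ equals one for this child, because the tolerance grows by one per layer. Hence $\|S_U\|_{\{\phi^*_U\ge q_U\}}\ge1/4$.

*Propagation.* The block $d_U$ has the form in Lemma 3. Its vector $b$ is $\eta S_U$ plus a nonnegative contribution, of norm at most $4\eta$, from the unit that has $U$ as an input. Thus $\|b\|\le8\eta$.

If $\|d_U\|<\eta/16$, apply Lemma 3 with $\vartheta=q_U-\eta$ to obtain $Q_U\ge q_U-66\eta$. This inequality is trivial when $q_U<\eta$. The remaining units satisfy $Q_U\ge q_U-1$, and their weights $\mu_U$ sum to at most $256\gamma_0^2/\eta^3=0.01\gamma$.

Sum these inequalities with weights $\mu_U$, layer by layer. By (4) and (5), the average of $Q_U$ over the top layer is at least
$$|\hat\zeta|_1-0.08\gamma-66\eta(H+1)-0.01\gamma\ge0.3\gamma.$$
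Since $Q_U\le\gamma$ there, at least a tenth of the top units have $Q_U\ge0.2\gamma$. For these units, all labels in $A_U$ have defect zero. ∎

Call a node *terminal* if it is admissible and either $|v|=K$ or $|\bar Y_v-u_v|_1>0.02$.

**Lemma 5 (The Whole Loss).** *If $\|\nabla F(x)\|\le\epsilon_0/4$, then at $x_+$,*
$$\sum_{v\text{ terminal}}\bar p_v^2\ge0.04\qquad\text{and}\qquad\|\rho/\eta_1-\tau^*\odot\bar p\|\le10^{-3}.\tag{6}$$

*Proof.* Let $F_0=f_0(\cdot;\bar\xi)$. All variables below are those of $x_+$. Put $s_v=\eta_1\bar p_v$.

*Step 1: the gradient.* Differentiation gives
$$\nabla_{z_k}F_0=z_k-D\pi(z_k)\big[(5+(1+\chi(t-k))\bar a_k)\odot p_k+\psi(t-k)b\big],$$
where
$$b=\eta_1\big(2\bar p+e_\varnothing+\bar\tau\odot\pi(\rho)+(\partial_s\Gamma_v)_v\big)+\eta_2\pi(o),$$
and $\Gamma_v=0$ for $|v|=K$. By Lemma 2, $|\partial_s\Gamma_v|\le C\eta_1\bar p_v\le\bar p_v$ when $\eta_1$ is small. Therefore
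$$b\ge\eta_1(\bar p+e_\varnothing)+\eta_2\pi(o)\ge0,\qquad\|b\|\le15\eta_1.\tag{7}$$

*Step 2: passing to $x_+$.* At a zero entry of $z$, the vector $D\pi(z)h$ has the sign of $h$. So every partial derivative of $F_0$ at a zero entry of $z_k$, $\rho$ or $w_{v,U}$ is nonpositive.

Put $e=x_+-x$. Then $\langle\nabla F_0(x_+),e\rangle\le0$, and smoothness gives
$$\langle\nabla F(x),e\rangle\le L_0\|e\|^2-2L_0\|e\|^2.$$
Thus $L_0\|e\|\le\|\nabla F(x)\|$, and
$$\|\nabla F_0(x_+)\|\le\|\nabla F(x)\|+3L_0\|e\|\le\epsilon_0.$$

The $\rho$-block of this gradient is $\rho-\eta_1D\pi(\rho)(\bar\tau\odot\bar p)$. Hence $\|\rho\|\le5\eta_1$, and
$$\|\rho/\eta_1-\tau^*\odot\bar p\|\le150\eta_1^2+\epsilon_0/\eta_1+12\Lambda^{-2}\le10^{-3}.$$
This proves the second part of (6). Suppose from now on that the first part fails.

*Step 3: neighboring levels.* Let $|t-k|\le1$. Lemma 3, with $\vartheta=(1+\chi(t-k))(1-3\Lambda^{-2})$, shows that
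$$\|b\|_{\{a_k^*=1\}}>4\epsilon_0\ \Longrightarrow\ M_k\ge\tfrac14(1-3\Lambda^{-2}-120\eta_1)\ge0.2.\tag{8}$$
Also, $M_k\ge0.1$ implies $\|p_k\|^2_{\{a_k^*>0\}}\ge0.09$. All nodes in that set are admissible.

Let $t\in[k,k+1]\subset[0,K]$. If $a^*_{k+1,v}>0$, then $a^*_{k,v}=1$. So (7) and (8) give
$$M_{k+1}\ge0.1\ \Longrightarrow\ M_k\ge0.2.\tag{9}$$

Conversely, suppose $M_k\ge0.1$. The nonterminal nodes with $a^*_{k,v}>0$ then have $\sum\bar p_v^2\ge0.05$. The last term of $F_0$ has $w$-gradient at most $4\eta_2$, so
$$\sum_{|v|<K,\ s_v>0}s_v^2\,\|w_v/s_v-\nabla\Psi_v(w_v/s_v)\|^2\le25\eta_2^2=0.01\,\eta_1^2\gamma_0^2.$$
Lemma 4 therefore applies, at the points $w_v/s_v$, to a subset of these nodes with $\sum\bar p_v^2\ge0.04$.

For each such $v$, the children $v\alpha$ in which $\alpha$ has defect zero satisfy $a^*_{k+1,v\alpha}=1$. Since $w_{v,U}\ge s_v\pi(w_{v,U}/s_v)$ entrywise, these children have $\sum_\alpha o_{v\alpha}^2\ge\eta s_v^2/40$. Thus
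$$\|o\|^2_{\{a^*_{k+1}=1\}}\ge\eta\eta_1^2/1000.$$
The $w$-gradient and Lemma 2 also give $\|o\|\le\|w\|\le5\eta_2+C\eta_1\le1$. By (7),
$$\|b\|_{\{a^*_{k+1}=1\}}\ge\eta_1\eta_2\sqrt{\eta/2000}>4\epsilon_0.$$
Applying (8), we conclude that
$$M_k\ge0.1\ \Longrightarrow\ M_{k+1}\ge0.2.\tag{10}$$

*Step 4: the variable $t$.* We have
$$\partial_tF_0=t-\mathrm{proj}_{[0,K]}(t)-\tfrac12\sum_k(1-|t-k|)_+(M_k-0.15)-\langle\partial_t\bar p,b\rangle.$$
The last term is at most $C\eta_1\le0.01$ in absolute value. There are four cases.

- If $t\in[0,K]$, then by (9) and (10) the two neighboring values $M_k$ are both at least $0.2$ or both below $0.1$.
- If $-1\le t<0$, then $M_0\ge0.2$ by (8), because $a^*_{0,\varnothing}=1$ and $b_\varnothing\ge\eta_1$.
- If $K<t\le K+1$, then $M_K<0.1$, because all nodes with $a^*_{K,v}>0$ are terminal.
- Otherwise, the sum vanishes and $\mathrm{dist}(t,[0,K])>1$.

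In every case $|\partial_tF_0|\ge0.015>\epsilon_0$, a contradiction. ∎

## Appendix D. Proof of Lemma 1

### A. The Distributions

Every sample has a fresh list of positions. Its group and source are chosen as follows.

- **Case (a).** Agent $n$ has group $1+(n\bmod G)$, and every sample has a fresh source.
- **Case (b).** Every sample has an independent uniform group and a fresh source.
- **Case (c).** Agent $n$ has group $1+(n\bmod G)$. All its samples share one source, which is part of the definition of $\mathcal D_n$.

In cases (a) and (c), let $N_g$ be the number of non-Byzantine agents in group $g$. The conditions on $B$ and $G$ give $GN_g/N\le1.002$. These ratios have mean one, so
$$\frac1G\sum_g|GN_g/N-1|\le0.004.\tag{11}$$
In particular, $\|\bar Y_v\|_\infty\le2$. This also holds in case (b).

By Lemma 2, the loss is $C\sqrt G$-smooth and the initial gap is at most $CK$. The agents' mean samples differ only in $Y$, so $\delta^2\le CG$. In case (b), $\delta=0$.

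By (3), the tables contribute $CK\Lambda^{-4}$ to the gradient variance. For a fixed group, a fresh source contributes at most $CG(1/R+\Lambda^{-4})\le C/\Lambda$. A random group contributes at most $CG$, and nothing if $G=1$. This verifies the constants in Lemma 1.

### B. One Experiment and Two Worlds

Draw the entries of $u$ independently and uniformly from $[-1,1]$. Draw groups, sources and position lists for all $N+B$ agents by the rules above. Let $P\subset[m]$ be the union of all lists. Then
$$2|P|/m\le2\Lambda^{-6}\le\omega/2.\tag{12}$$

Let $B'$ be the number of sources held by $B$ agents, namely $BZ$ in case (b) and $B$ otherwise. Draw $B'$ additional sources $\tilde y^1,\dots,\tilde y^{B'}$. Build all $N+B$ datasets with these as the marked fields, and run the algorithm to obtain $\hat x$.

Independently, choose $\mathcal B$ uniformly among the $B$-subsets that exclude agent 1. Consider two worlds.

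- In **world 0**, the marked fields are the $\tilde y^i$.
- In **world 1**, the $i$-th marked field equals $\tilde y^i$ at the positions in $P$. Elsewhere it equals the $i$-th source held by $\mathcal B$.

The training samples read the marked fields only on $P$. So the datasets and $\hat x$ are the same in both worlds.

Each world is a valid random instance with a valid attack. Indeed, condition on $u$, $\mathcal B$, the groups and the position lists. In either world, the marked fields and the non-Byzantine sources are then independent sources. Their law does not depend on the groups or lists.

Consequently, given $u$, $\mathcal B$, the marked fields and, in case (c), the non-Byzantine sources, the non-Byzantine samples are independent with the prescribed distributions. The attackers draw their own datasets from the conditional law given this instance and the non-Byzantine datasets. They then follow the protocol.

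### C. Long Paths Trace Many Sources

Define the *view* to consist of:

- all groups and position lists;
- the entries of $u$ and the $\tilde y^i$ at the positions in $P$;
- for each source $y$ held by an agent, its entries in its own group at the nodes with $\lambda_v(y)>0$;
- the algorithm's random coins.

The value $\lambda_v(y)$ depends only on entries at strict prefixes of $v$, and is zero if it is zero at the parent. So the view determines all these values, all datasets and $\hat x$.

**Lemma 6 (Tracing).** *Condition on the view and fix a node $v$. With probability at least $1-e^{-\Lambda}$, both statements hold:*

1. *If $v$ is admissible and $|v|=K$, then $v$ traces at least $GK/10$ of the agents' sources.*
2. *In world 0, $\tau^*_v=0$.*

*Proof.* Which source entries are revealed is determined by the revealed entries themselves. The likelihood of the view is therefore a product over revealed entries. Conditionally on the view, the entries of $u$ outside $P$ remain independent.

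Fix a claim of $v$. Let $A$ be the set of sources of its group that are revealed at the prefix where the claim is evaluated. Each coordinate $j\notin P$ of its cell has a uniform prior and has been observed through $R|A|$ signs. By the Beta posterior formula,
$$\mathbb E[u_j\mid\text{view}]=\frac{R\sum_{y\in A}y_j}{R|A|+2}.$$
Hoeffding's inequality and (12) give
$$\Big|\theta(u)-\frac{R\sum_{y\in A}\theta(y)}{R|A|+2}\Big|\le\omega,\tag{13}$$
except with probability $2e^{-m\omega^2/8}$. Take a union bound over the at most $\Lambda^2$ claims of $v$.

Suppose that (13) holds for every claim, and that $v$ is admissible with $|v|=K$. By (2), each answer has at least $G/10$ claims with $\theta(u)\ge0.09$. For such a claim, (13) implies that $A$ is nonempty and that
$$\frac1{|A|}\sum_{y\in A}\theta(y)\ge(\theta(u)-\omega)\Big(1+\frac2{R|A|}\Big)\ge\theta(u)+0.1\Lambda^{-3}.$$
Here we used $R|A|\le\Lambda^3$.

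Some $y\in A$ therefore deviates from $u$ by at least $0.1\Lambda^2\omega$ on this claim, so $v$ traces it. Moreover, by (2),
$$\mathrm{dist}(\theta(y),I)/\omega\ge0.1\Lambda^2-3\Lambda-1>4\Lambda+1.$$
Hence this source is hidden at all later prefixes and is never counted again. Different groups give different sources. This proves statement 1.

For statement 2, condition also on $u$. The entries of $\tilde y^i$ outside $P$ are independent, with means given by $u$. Hoeffding's inequality, (12) and a union bound show that $\mathrm{dev}_v(\tilde y^i)\le2$ for every $i$. Since $m\omega^2=\Lambda^{12}$, all failure probabilities sum to at most $e^{-\Lambda}$. ∎

### D. Completing the Proof

Evaluate $\bar p$ at $\hat x_+$, and call $\sum_{v\in A}\bar p_v^2$ the *mass* of a set $A$ of nodes. Call a node *exceptional* if a statement of Lemma 6 fails for it. Let $E$ be the event that:

- the exceptional nodes have mass at most $10^{-5}$;
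- $|u_v|_1\ge0.49$ for all $v$;
- for every agent's source $y$ and every $v$, the average of $|y_{v,j}-u_{v,j}|$ over the source's group is at most $0.005$.

The view determines $\bar p$, so the expected exceptional mass is at most $16e^{-\Lambda}$. The last two conditions concern averages of at least $Tm=\Lambda^3m$ independent bounded variables, with means $1/2$ and at most $1/\Lambda$, respectively. Markov's and Hoeffding's inequalities, together with $|\mathcal V|\le e^{3\Lambda^2m}$, give $\Pr(E)\ge1-10^{-4}$. The event $E$ does not involve $\mathcal B$, and it implies (4).

*Terminal nodes.* Let $v$ be admissible. By (2), $\lambda_v(u)=1$ for every group.

In cases (a) and (b), the estimate following (3) and the balance of the groups give $|\bar Y_v-u_v|_1\le0.01$. So every terminal node has depth $K$.

In case (c), the event $E$ and (11) give
$$|\bar Y_v-u_v|_1\le0.009+\frac1N\big|\{n\in\mathcal N:\lambda_v(y^n)<1\}\big|,$$
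where $y^n$ is the source of agent $n$. By (2), $\lambda_v(y^n)<1$ implies that $v$ traces $y^n$. So a terminal node either has depth $K$ or traces the sources of more than $N/100$ agents.

*The case $B=0$.* There are only $NZ<GK/10$ sources, so every terminal node is exceptional. On $E$, Lemma 5 therefore gives $\|\nabla F(\hat x)\|>\epsilon_0/4$.

*The case $B\ge1$.* Put
$$n_0=\big\lceil N\min\{1/100,\ 5/B\}\big\rceil,\qquad\text{so that}\qquad10\le n_0\le6N/B.$$
Call a node *heavy* if it traces sources of at least $n_0$ different agents. Since $GK\ge60n_*$, every nonexceptional terminal node is heavy on $E$.

Call a heavy node *hit* if one of those agents lies in $\mathcal B$. Heaviness and mass do not depend on $\mathcal B$. Given everything except $\mathcal B$, each heavy node is hit with probability at least
$$p_1=1-\exp\big(-B(n_0-1)/(N+B)\big)\ge0.008.$$
If $B\ge500$, then $p_1\ge0.99$. It follows that, with conditional probability at least $p_1-0.004$, the hit nodes carry at least a fraction $0.004$ of the heavy mass.

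Suppose that this event and $E$ both occur. Suppose also that $\|\nabla F(\hat x)\|\le\epsilon_0/4$ in both worlds. By Lemma 5, the heavy mass is at least $0.03$. The nonexceptional hit nodes therefore have mass at least $10^{-4}$.

At each such node, $\tau^*_v=0$ in world 0. In world 1, some marked field agrees outside $P$ with a traced source. By (12), its deviation is at least $3$, so $\tau_v^*=1$. Writing $\tau^{*,0}$ and $\tau^{*,1}$ for the two tables, we obtain
$$\|(\tau^{*,1}-\tau^{*,0})\odot\bar p\|\ge10^{-2}.$$
But $\rho$ and $\bar p$ are the same in both worlds. The second part of (6) bounds this norm by $2\cdot10^{-3}$, a contradiction.

Hence, in one of the two worlds,
$$\Pr\big[\|\nabla F(\hat x)\|>\epsilon_0/4\big]\ge\tfrac12(1-10^{-4})(p_1-0.004).$$
This exceeds $10^{-3}$, and it exceeds $0.4$ when $B\ge500$.

In all cases, averaging over the random instance yields a fixed instance and Byzantine set with at least the stated failure probability. Since $\epsilon_0\ge c/\ln^2\Lambda$, Lemma 1 follows. ∎
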